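\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}

\title{\Large Limits of Linear Programming Inference under Shape Restrictions: Sharp Exponents for Convex Multi-Index Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how narrow a linear programming confidence band can be when a convex regression function happens to depend on only $r$ unknown linear indices of its $d>r$ regressors. The bands invert polynomially many non-random linear tests and must cover every convex function whose derivatives up to order $s\ge2$ obey a known bound. We work in Gaussian white noise, measure width on an interior cube, and ignore logarithmic factors. If the tests are whitened, as in Chiang, Kato, Sasaki and Ura (2021), the best width over all bases is $n^{-s/(2s+D)}$, where $D=\min\{2r-1,\,d+1-d/r\}$. This exceeds the optimal width $n^{-s/(2s+r)}$ by a power of $n$ whenever $r\ge2$. Without whitening the optimal width is attainable, and $n^{r(d-r+1)/(2s+r)}$ tests are necessary and sufficient at the level of exponents. The lower bound for whitened tests also holds for the original bootstrap procedure under a uniform design and Gaussian errors, for every sieve that contains the quadratics and meets basic validity conditions.
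\begin{description}
\item[Keywords:] linear programming, shape restriction, confidence band, multi-index model, lower bound.
\item[JEL Classification:] C12, C14
\end{description}
\end{abstract}

\newpage
\section{Introduction}
A shape restriction helps inference to the extent that it shortens confidence bands. \citet{cksu}, henceforth CKSU, give a convenient way to impose one. They whiten the sample moments of a sieve regression, bound each whitened moment by a critical value, and optimize the fitted function subject to these inequalities and the shape restriction. Their theory concerns coverage. In this paper, we ask how narrow such a band becomes under the best choice of sieve, and what is needed to do better.

Convexity in several regressors is a natural test case, because it can improve the rate. Suppose that the regression function has $s$ bounded derivatives and happens to depend on $r<d$ linear indices, as when costs depend on a few price aggregates. The researcher does not assume this structure, and the band must remain valid without it. Under smoothness alone, the argument of \citet{low} keeps the width at order $n^{-s/(2s+d)}$ or more. A convex competitor, however, differs from the truth by a function that is convex along the other $d-r$ directions, and so cannot be localized along them. This makes the width $n^{-s/(2s+r)}$ possible.

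We show that whitening forfeits part of this gain when $r\ge2$. In Gaussian white noise, the best width over all orthonormal systems of polynomial size is, up to logarithms,
\begin{equation}\label{eq:D}
n^{-s/(2s+D)},\qquad D\equiv\min\left\{2r-1,\ d+1-\frac dr\right\}.
\end{equation}
Thus, when $d\ge2r$, every index after the first costs two dimensions. Correlated tests recover the optimal width, but only if there are about $n^{r(d-r+1)/(2s+r)}$ of them, a number that can far exceed $n$. Both lower bounds follow from one finite-sample inequality for arbitrary test functions, and each is matched by a construction.

Linear programming has been used for shape-restricted inference by \citet{hs} and \citet{fh}, among others. Adaptive bands and intervals are developed by \citet{dumbgen}, \citet{clx}, and \citet{kk}. For estimation rates in multi-index models without shape restrictions, see \citet{gl} and \citet{serdyukova}.

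Two papers are closest to ours. \citet[Theorem 6]{dms} construct a multiscale band for convex functions that attains the $r$-dimensional rate, for smoothness up to two, when the function depends on $r$ of the \emph{coordinates}. Their band needs no smoothness bound, whereas ours do. We allow arbitrary index directions, and it is the number of possible directions that drives our lower bounds. \citet{jn} design linear tests for polyhedral estimators. For the worst-case sup-norm risk over a convex set, their design uses one test per target value. We require coverage on a convex set but evaluate width on a non-convex subset. To our knowledge, neither the exponent $D$ nor the required number of tests has appeared before.

Our lower bound is obtained as follows. We perturb the truth by an average of ridge functions that all peak at one point. From this average we delete the directions on which some test function has too much weight. An inequality for sections of sets by random flats \citep{drury,christ,schneider} shows that, for most index spaces, half of the directions survive. The perturbation therefore keeps its height and passes every test.

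Section \ref{sec:method} defines the bands, Section \ref{sec:lower} states the finite-sample bound, and Section \ref{sec:rates} derives the sharp exponents. Section \ref{sec:app} applies the bound to the procedure of CKSU, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

Throughout, we fix integers $s\ge2$ and $1\le r<d$ and constants $M>0$ and $\alpha\in(0,1/4)$. We put $m\equiv d-r$ and $q\equiv\max\{r,m\}$, so that $D=r+m(r-1)/q$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $|\cdot|$ for Euclidean length or Lebesgue measure. Positive constants $c$ and $C$ may change between occurrences. They depend only on $(d,r,s,M,\alpha)$ and on constants fixed in the statement at hand.

\section{Inference Methods}\label{sec:method}
Let $\cX\equiv[-1,1]^d$ and $\cX_0\equiv[-1/2,1/2]^d$. The parameter space $\cG$ consists of the convex functions in $C^s(\cX)$ whose partial derivatives of orders $0,\dots,s$ are bounded by $M$ in absolute value. Let $\cG_r$ be the set of $g\in\cG$ that are constant along some $m$-dimensional subspace $V$. These are the functions of $r$ indices.

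Until Section \ref{sec:app}, we observe
$$
Y(u)=\langle g_0,u\rangle+n^{-1/2}Z(u),\qquad u\in L^2(\cX),
$$
where $g_0\in\cG$ and $Z$ is a centered Gaussian process with $E[Z(u)Z(v)]=\langle u,v\rangle$.

Choose non-random \emph{test functions} $u_1,\dots,u_k$ of unit norm and critical values $cv_1,\dots,cv_k$ such that $\PP(|Z(u_j)|\le cv_j\text{ for all }j)\ge1-\alpha$. All of them may depend on $n$. Test inversion gives
$$
CR\equiv\left\{g\in\cG:\ \sqrt n\,|Y(u_j)-\langle g,u_j\rangle|\le cv_j\text{ for }j=1,\dots,k\right\}.
$$
The \emph{linear programming band} at $x$ is $[\inf_{g\in CR}g(x),\ \sup_{g\in CR}g(x)]$, with length zero if $CR$ is empty. Every constraint is linear in $g$, and $k$ counts only the tests, which are the constraints that involve the data. The band is \emph{honest}: it covers $g_0$ everywhere with probability at least $1-\alpha$, for every $g_0\in\cG$.

We call the band \emph{whitened} if $u_1,\dots,u_k$ are orthonormal. This idealizes the construction in Section 2 of CKSU. Under a uniform design and homoskedastic errors, and apart from approximation error, their population whitening turns any sieve into an orthonormal system up to scale. We also let the program use $\cG$ exactly, so that no allowance for approximation error is needed. A sequence of bands has \emph{polynomial size} if $k\le n^\gamma$ for a fixed $\gamma$ and all large $n$.

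For any band, let $W$ be the supremum of its length over $\cX_0$. Our criterion is the worst median width over $r$-index functions,
$$
\cW_r\equiv\sup_{g_0\in\cG_r}\inf\{t:\PP_{g_0}(W\le t)\ge1/2\}.
$$

\section{Lower Bound}\label{sec:lower}
Quadratic functions suffice for the lower bound. Write $x=(x',x'')\in\R^r\times\R^m$. Let $\cA\equiv[-1/2,1/2]^{r\times(m+1)}$, a set of measure one, and partition $A\in\cA$ as $A=(B,a)$ with $a\in\R^r$. Define
$$
g_B(x)\equiv c_0|x'+Bx''|^2,
$$
where $c_0>0$ is fixed so that $g_B$ and all its partial derivatives are bounded by $M/2$ on $\cX$ for every such $B$. Then $g_B\in\cG_r$.

Let $\Gamma$ be the largest eigenvalue of the Gram matrix $(\langle u_i,u_j\rangle)_{i,j\le k}$. A whitened band has $\Gamma=1$. The following theorem is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Take any linear programming band and any $h\in(0,1/3]$ such that
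\begin{equation}\label{eq:cond}
n\,h^{2s+r}\left(\min\{\Gamma,kh^d\}\,h^{m(r-1)}\right)^{1/q}\log^3(1/h)\,\log(2k)\le c.
\end{equation}
Then, for all $(B,a)\in\cA$ outside a set of measure at most $\varepsilon$,
$$
\PP_{g_B}\left(\text{the band has length at least }ch^s\text{ at the point }(a,0)\right)\ge1-\alpha-\varepsilon.
$$
\end{theorem}

The factor $nh^{2s+r}$ is the usual signal-to-noise ratio of an $r$-dimensional problem. The next factor measures how much of the signal the tests can miss. It is small if the tests are nearly orthogonal and $r\ge2$, or if they are too few. The conclusion holds for most index matrices and most of the points $(a,0)$, so the loss is not confined to exceptional cases.

\section{Optimal Widths}\label{sec:rates}
The two theorems of this section show that the dependence of \eqref{eq:cond} on orthogonality and on $k$ gives sharp exponents. They are proved in Appendix \ref{app:rates}. We begin with whitened bands.

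\begin{theorem}\label{thm:white}
Let $D$ be as in \eqref{eq:D}. The following hold for all large $n$.
\begin{enumerate}
\item[(a)] Every sequence of whitened bands of polynomial size satisfies
$$\cW_r\ge c\,(n\log^4n)^{-s/(2s+D)}.$$
\item[(b)] Some sequence of whitened bands of polynomial size satisfies
$$\cW_r\le(\log n)^C\,n^{-s/(2s+D)}.$$
\end{enumerate}
\end{theorem}

The two branches of $D$ come from different constructions. For $d>2r$, we use test functions whose frequencies lie near a line, following the idea of ridgelets \citep{candes,donoho}. For $d\le2r$, we use averages over short, thin plates. An orthonormal system has no room for a plate of every orientation at every location. By convexity, however, a discrepancy persists along $V$, so a sparse random selection of plates is enough to detect it.

We next drop orthogonality. Part (a) below is the standard two-point bound and serves as the benchmark.

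\begin{theorem}\label{thm:size}
Let $\gamma^*\equiv r(d-r+1)/(2s+r)$. The following hold for all large $n$.
\begin{enumerate}
\item[(a)] Every honest band, of any form, satisfies $\cW_r\ge c\,n^{-s/(2s+r)}$.
\item[(b)] Some linear programming band with $k\le(\log n)^Cn^{\gamma^*}$ satisfies
$$\cW_r\le(\log n)^C\,n^{-s/(2s+r)}.$$
\item[(c)] For every $\gamma<\gamma^*$ there is $\delta>0$ such that every linear programming band with $k\le n^\gamma$ satisfies $\cW_r\ge n^{-s/(2s+r)+\delta}$.
\end{enumerate}
\end{theorem}

For a single index, $D=1$ and whitening costs at most logarithmic factors. For $2\le r<d$, we have $r<D<d$. At the extreme $r=d-1$, we get $D=d-1/(d-1)$, so a whitened band recovers only the fraction $1/(d-1)$ of the redundant dimension.

As an example, let $s=r=2$. The optimal width is $n^{-1/3}$ for every $d$. The best whitened band has width $n^{-4/13}$ if $d=3$, and $n^{-2/7}$ if $d\ge4$. The optimal width takes about $n^{(d-1)/3}$ tests, which exceeds $n$ once $d\ge5$.

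\section{Application to Sieve Regression}\label{sec:app}
We now return to the band of CKSU, with its estimated covariance matrix and bootstrap critical value. Let $Y_i=g_0(X_i)+e_i$, $i=1,\dots,n$, be i.i.d., where $X_i$ is uniform on $\cX$ and $e_i\sim N(0,1)$ is independent of $X_i$. Write $E_n$ for the sample mean. For a non-random vector $p$ of $k$ sieve functions, put
$$
Q\equiv E[pp^T],\qquad\hat Q\equiv E_n[pp^T],\qquad\hat\Sigma\equiv E_n[\hat e^2pp^T],\qquad\bar\beta(g)\equiv Q^{-1}E[pg],
$$
where $Q$ is invertible and $\hat e_i$ are the least squares residuals. The critical value $cv$ is the $(1-\alpha)$ quantile, given the data, of $\|\hat\Sigma^{-1/2}E_n[\eta\hat ep]\|_\infty$, with independent Rademacher multipliers $\eta_i$. A coefficient vector $\beta$ is feasible if
\begin{equation}\label{eq:cksu}
\left\|\hat\Sigma^{-1/2}E_n[p(Y-p^T\beta)]\right\|_\infty\le cv
\qquad\text{and}\qquad
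\mathbf A_1(p^T\beta)\le\delta_1 .
\end{equation}
Here the linear operator $\mathbf A_1$ encodes the shape restriction. For convexity, $[\mathbf A_1g](x,v)=-v^T\nabla^2g(x)v$. The band at $x$ consists of the numbers within $\delta_0(x)$ of $p(x)^T\beta$ for some feasible $\beta$. The functions $\delta_0$ and $\delta_1$ are non-random.

\begin{assumption}\label{assn}
(a) The span of $p$ contains the polynomials of degree at most two.
(b) Every $g\in\cG$ satisfies $|g-p^T\bar\beta(g)|\le\delta_0$ and $\mathbf A_1(p^T\bar\beta(g))\le\delta_1$.
(c) There is a constant $K\ge1$ such that, when $g_0=0$, both $\hat Q$ and $\hat\Sigma$ lie between $K^{-1}Q$ and $KQ$ with probability tending to one.
(d) When $g_0=0$, the first inequality in \eqref{eq:cksu} holds at $\beta=0$ with probability at least $1-\alpha-o(1)$.
\end{assumption}

Part (a) holds for polynomials and splines of degree at least two. Part (b) holds if the shape restriction and Assumption 1 of CKSU are valid throughout $\cG$, which is how their band is made honest over this class. Parts (c) and (d) are the properties of the covariance estimate and of the test on which their size control rests. We place no other condition on the form or dimension of the sieve.

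\begin{theorem}\label{thm:cksu}
Under Assumption \ref{assn}, the band of CKSU satisfies
$\cW_r\ge c\,(n\log^4n)^{-s/(2s+D)}$ for all large $n$.
\end{theorem}

The proof is in Appendix \ref{app:cksu}. Within Assumption \ref{assn}, no tuning of $p$, $k$, $\delta_0$ or $\delta_1$ improves on the exponent in \eqref{eq:D}. In this model we prove only the lower bound. We do not claim that the system built for Theorem \ref{thm:white}(b) meets the regularity conditions of CKSU.

\section{Conclusion}\label{sec:conclusion}
Convexity lets an honest band benefit from an index structure that the researcher has not assumed. In white noise, we have found the exponent of the benefit available to a whitened linear programming band, and the exponent of the number of tests needed for the full benefit. With two or more indices, a better basis is not enough, and the tests must form a redundant, correlated family. We have not optimized the logarithmic factors. Our lower bounds also do not cover test functions chosen from a pilot estimate of the indices, or programs that use auxiliary variables to encode many tests with few inequalities.

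\newpage
\appendix
\section*{Appendix}

\section{Proofs of the Theorems}
\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The proof rests on three lemmas, which are proved in Appendix \ref{app:lemmas}. Let $\cI\equiv[0,1]^{r-1}$, understood as one point of measure one if $r=1$. For $y\in\cI$ and $A\in\cA$, put
$$
\vartheta(y)\equiv(1,y)\in\R^r,\qquad\sigma_A(y)\equiv(y,A^T\vartheta(y))\in\cI\times\R^{m+1}.
$$
The first lemma is a coordinate version of the known section inequality of \citet{drury}, \citet{christ} and \citet{schneider}; see also \citet[Theorem 1.3]{dpp}. We give a short proof by the usual change of variables.

\begin{lemma}\label{lem:section}
For every Borel set $S\subset\cI\times\R^{m+1}$,
$$
\int_{\cA}\left|\{y\in\cI:\sigma_A(y)\in S\}\right|^{d+1}dA\le C|S|^r.
$$
\end{lemma}

Fix $\psi(t)=\int\tilde\psi(\omega)e^{i\omega t}d\omega$, where $\tilde\psi$ is smooth, real, even, supported in $1\le|\omega|\le2$, and has integral one. Then $\psi$ is a real Schwartz function with $\psi(0)=1$. For $h\in(0,1/3]$ and $\sigma=(y,z,t)\in\cI\times\R^m\times\R$, define
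$$
\psi_\sigma(x)\equiv h^{-1/2}\psi\left(\frac{\vartheta(y)^Tx'+z^Tx''-t}{h}\right),\qquad x\in\cX.
$$

\begin{lemma}\label{lem:ridge}
We have $\|\psi_\sigma\|\le C$. If $\|u\|\le1$ and $A\in\cA$, then
$$
\int\langle u,\psi_\sigma\rangle^2d\sigma\le Ch^d
\qquad\text{and}\qquad
\int_{\cI}\langle u,\psi_{\sigma_A(y)}\rangle^2dy\le Ch^{r-1}.
$$
\end{lemma}

The third lemma is the main step.

\begin{lemma}\label{lem:hide}
Fix $\varepsilon\in(0,1)$. Let $u_1,\dots,u_k$ have norms at most one and Gram matrix at most $\Gamma I$, where $\Gamma\ge1$. Put $\Lambda\equiv\min\{\Gamma,kh^d\}$. There are sets $E_A\subset\cI$, depending measurably on $A$ and $u_1,\dots,u_k$, such that $|E_A|\ge1/2$ for all $A$ outside a set of measure at most $\varepsilon$, and such that
$$
F_A(x)\equiv\int_{E_A}\psi\left(\frac{\vartheta(y)^T(x'+Bx''-a)}{h}\right)dy
$$
satisfies
$$
\max_{j\le k}\langle F_A,u_j\rangle^2\le C\,h^r\left(\Lambda h^{m(r-1)}\right)^{1/q}\log^3(1/h).
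$$
\end{lemma}

We also use Nazarov's inequality \citep[Lemma A.1]{cck} in the following form. If $(Z_1,\dots,Z_k)$ is centered Gaussian with variances at least $b>0$, then for all $t_1,\dots,t_k$ and $\tau>0$,
\begin{equation}\label{eq:nazarov}
\PP(|Z_j|\le t_j-\tau\text{ for all }j)\ge\PP(|Z_j|\le t_j\text{ for all }j)-C_b\,\tau\sqrt{\log(2k)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
First, there is a constant $c_1>0$ such that, whatever the set $E_A$,
\begin{equation}\label{eq:alt}
\tilde g_A\equiv g_B+c_1h^sF_A\in\cG.
\end{equation}
Indeed, the derivatives of $h^sF_A$ of orders $0,\dots,s$ are bounded by $C$. Moreover, $\tilde g_A(x)=\Phi(x'+Bx'')$ for a function $\Phi$ on $\R^r$ whose Hessian is at least $(2c_0-c_1r\|\psi''\|_\infty h^{s-2})I$. Both requirements for membership in $\cG$ thus hold for small $c_1$.

Next, by \eqref{eq:nazarov} there is $c_2>0$ such that, with $\tau=c_2/\sqrt{\log(2k)}$, the event
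$$
\{|Z(u_j)|\le cv_j-\tau\text{ for all }j\}
$$
has probability at least $1-\alpha-\varepsilon$. If $c$ in \eqref{eq:cond} is small enough, Lemma \ref{lem:hide} gives $\sqrt n\,c_1h^s|\langle F_A,u_j\rangle|\le\tau$ for all $j$. Hence, when $g_0=g_B$, both $g_B$ and $\tilde g_A$ belong to $CR$ on this event. At $(a,0)$ they differ by $c_1h^s|E_A|$, which is at least $c_1h^s/2$ outside the exceptional set of Lemma \ref{lem:hide}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:white} and \ref{thm:size}}\label{app:rates}
The constructions need two more lemmas, also proved in Appendix \ref{app:lemmas}. Let $n$ be large, $L\equiv\lceil\log n\rceil$, and $1/n\le h\le1/(4L)$. Constants do not depend on $h$.

For $i=0,\dots,2L$, let $\cX_i$ be the centered cube of half-width $1/2+i/(4L)$. For each of the $L$ even values $i\le2L-2$, fix a $4L$-Lipschitz function $\chi_i$ with values in $[0,1]$ that equals one on $\cX_i$ and vanishes outside $\cX_{i+1}$. We identify functions on $\mathbb T\equiv[-\pi,\pi]^d$ with their periodic extensions. We write $P_V$ for the orthogonal projection onto $V$, and $P\equiv I-P_V$.

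\begin{lemma}\label{lem:local}
Let $g\in\cG$, let $g_0\in\cG_r$ be constant along the $m$-dimensional subspace $V$, and suppose that $\sup_{\cX_0}|g-g_0|\ge h^s$. There are an even $i$, a number $w\ge h^s$ and a point $x_0\in\cX$ such that $G\equiv\chi_i(g-g_0)/w$, extended by zero to $\mathbb T$, satisfies
\begin{equation}\label{eq:adm}
|G(x_0)|=1,\qquad\|G\|_\infty\le C_1,\qquad|G(x+z)-G(x)|\le C_1\left(L|z|+|Pz|/h\right)
\end{equation}
for all $x$ and $z$, where $C_1$ is a constant.
\end{lemma}

Call a periodic function \emph{admissible} if it satisfies \eqref{eq:adm} for some $x_0\in\cX$ and some $m$-dimensional $V$.

\begin{lemma}\label{lem:detect}
There are finite families $\mathcal U_1$ and $\mathcal U_2$ in $L^2(\mathbb T)$ with the following properties.
\begin{enumerate}
\item[(a)] $\mathcal U_1$ has at most $L^Ch^{-r(m+1)}$ members, each of norm one, and every admissible $G$ satisfies $\max_{u\in\mathcal U_1}|\langle G,u\rangle|\ge L^{-C}h^{r/2}$.
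\item[(b)] $\mathcal U_2$ has at most $n^C$ members and Gram matrix at most $I$, and every admissible $G$ satisfies $\max_{u\in\mathcal U_2}|\langle G,u\rangle|\ge L^{-C}h^{D/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:white}]
(a) Apply Theorem \ref{thm:lower} with $\varepsilon=1/4$. As $\Gamma=1$, the left side of \eqref{eq:cond} is at most $nh^{2s+D}\log^3(1/h)\log(2k)$. We may therefore take $h$ to be a small multiple of $(n\log^4n)^{-1/(2s+D)}$. Since $1-\alpha-\varepsilon>1/2$ and $(a,0)\in\cX_0$, we obtain $\cW_r\ge ch^s$.

(b) List the functions $L^{-1/2}\chi_iu$, for even $i$ and $u\in\mathcal U_2$, as $v_1,\dots,v_k$. For every $f\in L^2(\cX)$,
$$
\sum_j\langle f,v_j\rangle^2\le L^{-1}\sum_i\|\chi_if\|^2\le\|f\|^2,
$$
so their Gram matrix $U$ is at most $I$. We make them orthonormal by the classical dilation of Naimark. Choose orthonormal functions $f_1,\dots,f_k$ supported on a subset of $\cX\setminus\cX_{2L-1}$ of measure $1/n$. Every $v_j$ vanishes there, so
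$$
u_j\equiv v_j+\sum_{l=1}^k[(I-U)^{1/2}]_{jl}f_l,\qquad j=1,\dots,k,
$$
are orthonormal. By the Cauchy--Schwarz inequality, $|\langle g-g_0,u_j-v_j\rangle|\le2M/\sqrt n$ for $g,g_0\in\cG$.

Let every $cv_j$ equal the $(1-\alpha)$ quantile of $\max_j|Z(u_j)|$, which is at most $C\sqrt L$. Let $g_0\in\cG_r$. On the event $g_0\in CR$, every $g\in CR$ satisfies
\begin{equation}\label{eq:small}
\max_j|\langle g-g_0,v_j\rangle|\le C\sqrt{L/n}.
\end{equation}
If $\sup_{\cX_0}|g-g_0|\ge h^s$, then Lemmas \ref{lem:local} and \ref{lem:detect}(b) bound the left side below by $L^{-C}h^{s+D/2}$. This contradicts \eqref{eq:small} for $h=(L^{C'}/n)^{1/(2s+D)}$ with a large constant $C'$. Hence $W\le2h^s$ with probability at least $1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
(a) Let $h=n^{-1/(2s+r)}$, $g_0(x)=c_0|x'|^2$ and $g(x)=g_0(x)+c_3h^s\prod_{i\le r}\psi(x_i/h)$. For small $c_3$, we have $g\in\cG$ as in \eqref{eq:alt}. Since $n\|g-g_0\|^2\le Cc_3^2$, we can also make the total variation distance between $\PP_g$ and $\PP_{g_0}$ smaller than $1/2-2\alpha$. Under $\PP_{g_0}$, an honest band then covers both functions with probability greater than $1/2$. They differ by $c_3h^s$ at the origin.

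(b) Take as test functions the nonzero functions $\chi_iu$, for even $i$ and $u\in\mathcal U_1$, rescaled to unit norm. Rescaling can only increase the absolute values of inner products. Choose the critical values as in the previous proof. The argument from \eqref{eq:small} onward, with Lemma \ref{lem:detect}(a), gives $W\le2h^s$ with probability at least $1-\alpha$ for $h=(L^{C'}/n)^{1/(2s+r)}$. The number of tests is at most $L^Ch^{-r(m+1)}\le L^Cn^{\gamma^*}$.

(c) Let $h=n^{-1/(2s+r)+t}$ with $t>0$. Since $d+m(r-1)=r(m+1)$, the left side of \eqref{eq:cond} is at most $C\log^4n$ times $n$ to the power
$$
(2s+r)t+\{\gamma-\gamma^*+r(m+1)t\}/q.
$$
This power is negative for small $t$. Theorem \ref{thm:lower} with $\varepsilon=1/4$ gives the claim with $\delta=st/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cksu}}\label{app:cksu}
\begin{proof}
By Assumption \ref{assn}(a), $g_B=p^T\bar\beta(g_B)$. For given $(X_i,e_i)_{i\le n}$, the residuals, $\hat\Sigma$ and $cv$ are therefore the same under every $g_B$ as under $g_0=0$. Let $\mathcal F$ be the $\sigma$-field generated by the design and the residuals. Then $cv$ and the event in Assumption \ref{assn}(c) are $\mathcal F$-measurable. We work on that event, which forces $k\le n$.

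Given the design, the Gaussian vector $E_n[pe]$ is independent of the residuals. Hence, given $\mathcal F$, the vector $Z_n\equiv\sqrt n\,\hat\Sigma^{-1/2}E_n[pe]$ is centered Gaussian with covariance $\hat\Sigma^{-1/2}\hat Q\hat\Sigma^{-1/2}\ge K^{-2}I$. Set $\varepsilon=1/8$. By Assumption \ref{assn}(d) and a conditional application of \eqref{eq:nazarov}, for $\tau=c/\sqrt{\log(2n)}$,
\begin{equation}\label{eq:slack}
\PP\left(\|Z_n\|_\infty\le\sqrt n\,cv-\tau\right)\ge1-\alpha-\varepsilon-o(1).
\end{equation}

Define $(u_1,\dots,u_k)^T\equiv2^{-d}\hat\Sigma^{-1/2}\hat QQ^{-1}p$. The Gram matrix of these functions in $L^2(\cX)$ is
$$
2^{-d}\hat\Sigma^{-1/2}\hat QQ^{-1}\hat Q\hat\Sigma^{-1/2}\le K^3I.
$$
Apply Lemma \ref{lem:hide} to $K^{-3/2}u_1,\dots,K^{-3/2}u_k$ with $\Gamma=1$, and define $\tilde g_A$ by \eqref{eq:alt}. When $g_0=g_B$,
$$
\sqrt n\,\hat\Sigma^{-1/2}E_n\left[p\{Y-p^T\bar\beta(\tilde g_A)\}\right]=Z_n-\sqrt n\,c_1h^s\left(\langle F_A,u_j\rangle\right)_{j\le k}.
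$$
The last vector has sup-norm at most $\tau$ if $h$ is a small multiple of $(n\log^4n)^{-1/(2s+D)}$.

The function $\tilde g_A$ is random, but it always lies in $\cG$, so Assumption \ref{assn}(b) applies to it. On the event in \eqref{eq:slack}, both $\bar\beta(g_B)$ and $\bar\beta(\tilde g_A)$ are therefore feasible, and the band covers both $g_B$ and $\tilde g_A$. Draw $A$ uniformly from $\cA$, independently of $(X_i,e_i)_{i\le n}$. Then $W\ge c_1h^s/2$ with probability at least $1-\alpha-2\varepsilon-o(1)$, which exceeds $1/2$ for large $n$. By Fubini's theorem, the same holds for some fixed $B$.
\end{proof}

\section{Proofs of the Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:section}}
\begin{proof}
For $r=1$, the integral equals $|S\cap\cA|$. Let $r\ge2$. For $y_1,\dots,y_r\in\cI$, let $\Theta$ be the matrix with columns $\vartheta(y_1),\dots,\vartheta(y_r)$.

Let $T\subset\cI$ have positive measure, and let $y_1,\dots,y_r$ be independent and uniform on $T$, with mean $\bar y$ and covariance $\Omega$. Expanding the determinant gives
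$$
E[(\det\Theta)^2]=r!\det E[\vartheta(y_1)\vartheta(y_1)^T]=r!\det\Omega.
$$
By Markov's inequality, at least half of $T$ lies in the ellipsoid $(y-\bar y)^T\Omega^{-1}(y-\bar y)\le2(r-1)$. Hence $\det\Omega\ge c|T|^2$. As $m+1\ge2$, Jensen's inequality yields
\begin{equation}\label{eq:simplex}
\int_{T^r}|\det\Theta|^{m+1}dy_1\cdots dy_r\ge c|T|^{r+m+1}=c|T|^{d+1}.
\end{equation}

Apply \eqref{eq:simplex} to $T=\{y:\sigma_A(y)\in S\}$ and integrate over $A\in\R^{r\times(m+1)}$. For almost every $(y_1,\dots,y_r)$, the linear map $A\mapsto(A^T\vartheta(y_i))_{i\le r}$ is invertible with Jacobian $|\det\Theta|^{m+1}$. The integrated left side thus equals
$$
\int_{\cI^r}\prod_{i=1}^r\left|\{v\in\R^{m+1}:(y_i,v)\in S\}\right|dy_1\cdots dy_r=|S|^r.\qedhere
$$
\end{proof}

\subsection{Proof of Lemma \ref{lem:ridge}}
\begin{proof}
Integrating first over $x_1$ gives $\|\psi_\sigma\|^2\le2^{d-1}\int\psi^2$. With $\hat u(\xi)\equiv\int u(x)e^{i\xi^Tx}dx$,
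\begin{equation}\label{eq:slice}
\langle u,\psi_\sigma\rangle=h^{1/2}\int\tilde\psi(h\omega)e^{-i\omega t}\,\hat u(\omega(1,y,z))\,d\omega.
\end{equation}
Apply Plancherel's identity in $t$ and substitute $\xi=\omega(1,y,z)$, which has Jacobian $|\omega|^{d-1}$. This gives
$$
\int\langle u,\psi_\sigma\rangle^2d\sigma\le2\pi h\int\tilde\psi(h\xi_1)^2|\xi_1|^{-(d-1)}|\hat u(\xi)|^2d\xi\le Ch^d.
$$

For the last claim, extend $u$ by zero and put $u_B(v)\equiv\int u(v-Bx'',x'')dx''$ for $v\in\R^r$. Then $\|u_B\|^2\le2^m$. At $\sigma=\sigma_A(y)$ we have $z=B^T\vartheta(y)$, so $\hat u(\omega(1,y,z))=\hat u_B(\omega\vartheta(y))$. The Cauchy--Schwarz inequality in \eqref{eq:slice} gives
$$
\langle u,\psi_{\sigma_A(y)}\rangle^2\le C\int_{|\omega|\ge1/h}|\hat u_B(\omega\vartheta(y))|^2d\omega.
$$
Integrate over $y$ and substitute $\xi=\omega\vartheta(y)$, whose Jacobian is $|\omega|^{r-1}\ge h^{-(r-1)}$.
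\end{proof}

\subsection{Proof of Lemma \ref{lem:hide}}
\begin{proof}
Write $R_j(\sigma)\equiv\langle u_j,\psi_\sigma\rangle$ and $L_h\equiv\log(1/h)$. All points $\sigma_A(y)$ lie in the bounded set $\mathcal S\equiv\cI\times[-r/2,r/2]^{m+1}$. Since $\sum_jR_j(\sigma)^2\le\Gamma\|\psi_\sigma\|^2$, Lemma \ref{lem:ridge} gives
\begin{equation}\label{eq:energy}
|R_j|\le C,\qquad\int_{\mathcal S}R_j^2\le Ch^d,\qquad\sum_j\int_{\mathcal S}R_j^2\le C\Lambda.
\end{equation}
For a constant $C_2\ge1$ to be chosen, define $\kappa>0$ by
$$
\kappa^{2q}=C_2L_h\Lambda h^{(r-1)(m+q)}.
$$
Until $C_2$ is chosen, no other constant depends on it. For $\lambda\in\{\kappa,2\kappa,4\kappa,\dots\}$, put
$$
S_{j\lambda}\equiv\{\sigma\in\mathcal S:\lambda<|R_j(\sigma)|\le2\lambda\},\qquad
T_{j\lambda}(A)\equiv\{y\in\cI:\sigma_A(y)\in S_{j\lambda}\}.
$$
As $\Lambda\ge h^d$, we have $\kappa\ge h^C$. Thus at most $CL_h$ levels $\lambda$ have any nonempty $S_{j\lambda}$.

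Call the pair $(j,\lambda)$ \emph{heavy} for $A$ if $\lambda|T_{j\lambda}(A)|>\kappa$. Let $E_A$ be what remains of $\cI$ after removing $T_{j\lambda}(A)$ for all heavy pairs. This definition is measurable in $A$ and $u_1,\dots,u_k$.

We first show that little is removed. By the last bound of Lemma \ref{lem:ridge}, $\lambda^2|T_{j\lambda}(A)|\le Ch^{r-1}$. Heavy pairs therefore occur only at levels
\begin{equation}\label{eq:level}
\lambda\le Ch^{r-1}/\kappa.
\end{equation}
Fix such a level. Since $q+r\ge d$ and $|T_{j\lambda}(A)|\le1$, Lemma \ref{lem:section} gives
\begin{align*}
\int_{\cA}\sum_{j:\,(j,\lambda)\text{ heavy}}|T_{j\lambda}(A)|\,dA
&\le(\lambda/\kappa)^{q+r}\sum_j\int_{\cA}|T_{j\lambda}(A)|^{q+r+1}dA\\
&\le C(\lambda/\kappa)^{q+r}\sum_j|S_{j\lambda}|^r.
\end{align*}
By \eqref{eq:energy}, $|S_{j\lambda}|\le Ch^d\lambda^{-2}$ and $\sum_j|S_{j\lambda}|\le C\Lambda\lambda^{-2}$. Using \eqref{eq:level} and $q\ge r$, we bound the last display by
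$$
C\Lambda h^{d(r-1)}\lambda^{q-r}\kappa^{-(q+r)}\le C\Lambda h^{(r-1)(m+q)}\kappa^{-2q}=\frac{C}{C_2L_h}.
$$
Summing over levels gives $\int_{\cA}|\cI\setminus E_A|\,dA\le C/C_2$. Choose $C_2\ge2C/\varepsilon$. By Markov's inequality, $|E_A|\ge1/2$ outside a set of measure at most $\varepsilon$.

It remains to bound the coefficients. We have
$$
\langle F_A,u_j\rangle=h^{1/2}\int_{E_A}R_j(\sigma_A(y))\,dy.
$$
The points where $|R_j|\le\kappa$ contribute at most $\kappa$ to the integral in absolute value. A level contributes nothing if $(j,\lambda)$ is heavy, and at most $2\lambda|T_{j\lambda}(A)|\le2\kappa$ otherwise. Hence
$$
\langle F_A,u_j\rangle^2\le ChL_h^2\kappa^2\le CL_h^3\,h^r\left(\Lambda h^{m(r-1)}\right)^{1/q}.\qedhere
$$
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}
\begin{proof}
Put $F\equiv g-g_0$ and $w_i\equiv\sup_{\cX_i}|F|$. The $L$ ratios $w_{i+2}/w_i$ with $i$ even have product at most $2Mn^s$. One of them is therefore at most $(2Mn^s)^{1/L}\le C$. Fix this $i$, let $w\equiv w_i\ge h^s$, and let $x_0$ maximize $|F|$ on $\cX_i$.

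Let $x\in\cX_{i+1}$ and let $v$ be a unit vector. The function $t\mapsto F(x+tv)$ is bounded by $Cw$ for $|t|\le1/(4L)$. If $v\in V$, this function is convex, and so $|\partial_vF(x)|\le CLw$. For general $v$, its Taylor polynomial of degree $s-1$ is bounded by $Cw+Ch^s\le Cw$ on $[-h,h]$. Equivalence of norms on polynomials of this degree gives $|\partial_vF(x)|\le Cw/h$. Together with the Lipschitz bound on $\chi_i$, these estimates give \eqref{eq:adm}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:detect}}
\begin{proof}
Put $\epsilon_n\equiv L^{-3}$. We measure the distance between $m$-dimensional subspaces by the operator norm $\|P_V-P_{V'}\|$. These subspaces form a compact homogeneous manifold of dimension $rm$. For $t\le1$, a ball of radius $t$ thus has uniform probability at least $ct^{rm}$, and there is a $t$-net with at most $Ct^{-rm}$ points.

\medskip\noindent\emph{Part (a).}
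For each $V'$ in an $h$-net, tile $\R^d$ by boxes with $m$ sides of length $\epsilon_n$ parallel to $V'$ and $r$ sides of length $\epsilon_nh$ orthogonal to it. Let $\mathcal U_1$ consist of the normalized indicators of the boxes that meet $\cX$. There are at most $C\epsilon_n^{-d}h^{-r-rm}$ of them.

Given an admissible $G$, take $V'$ within $h$ of $V$ and a corresponding box that contains $x_0$. On this box, $|x-x_0|\le C\epsilon_n$ and $|P(x-x_0)|\le C\epsilon_nh$, so $|G(x)-G(x_0)|\le1/2$ for large $n$. The inner product with the normalized indicator is thus at least $(\epsilon_n^dh^r)^{1/2}/2$ in absolute value.

\medskip\noindent\emph{Part (b), Step 1: reduction to one frequency band.}
Let $\phi$ be a radial Schwartz function with $0\le\hat\phi\le1$, $\hat\phi(\xi)=1$ for $|\xi|\le1$, and $\hat\phi(\xi)=0$ for $|\xi|\ge2$. Put $\phi_\rho(x)\equiv\rho^d\phi(\rho x)$, $\Delta_1\equiv\phi_1$, and $\Delta_\rho\equiv\phi_\rho-\phi_{\rho/2}$ for $\rho=2,4,\dots$.

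An admissible $G$ is $C/h$-Lipschitz, so $\|G-G*\phi_{\bar\rho}\|_\infty\le1/2$ for a dyadic $\bar\rho\le C/h$ that does not depend on $G$. There are at most $CL$ dyadic values $\rho\le\bar\rho$. For one of them, $H\equiv G*\Delta_\rho$ satisfies
\begin{equation}\label{eq:H}
|H(x_0)|\ge c/L,\qquad|H(x+z)-H(x)|\le C(L|z|+\rho|Pz|).
\end{equation}
The second bound uses \eqref{eq:adm} along $V$ and $\int|\nabla\Delta_\rho|\le C\rho$ orthogonally to $V$.

It suffices to construct, for each such $\rho$, a family of at most $n^C$ functions with Gram matrix at most $L^C\rho^DI$, one of which has $|\langle G,u\rangle|\ge L^{-C}$ whenever \eqref{eq:H} holds. The union of these families has Gram matrix at most $L^Ch^{-D}I$, and rescaling it gives $\mathcal U_2$.

\medskip\noindent\emph{Step 2: random selection.}
For a real, even function $\mu$ on $\mathbb Z^d$ supported in $|\xi|\le2\rho$, and for $b\in\mathbb T$, put
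$$
u_{\mu,b}(x)\equiv(2\pi)^{-d}\sum_\xi\mu(\xi)e^{i\xi^T(b-x)}.
$$
The number $\langle f,u_{\mu,b}\rangle$ is obtained by multiplying the Fourier coefficients of $f$ by $\mu$ and evaluating the result at $b$. Let $\mu$ be random, and let $b$ be independent of $\mu$ and uniform on $\mathbb T$. Put $N\equiv L^{3d+3}\rho^d$, and suppose that a non-random number $R$ satisfies
\begin{equation}\label{eq:R}
\sum_\xi\mu(\xi)^2\le R\ \text{ almost surely},\qquad N\max_\xi E[\mu(\xi)^2]\le R.
\end{equation}
By Parseval's identity, $\|u_{\mu,b}\|^2\le R$ and $NE[\langle f,u_{\mu,b}\rangle^2]\le R\|f\|^2$.

We use the matrix Chernoff bound \citep[Theorem 1.1]{tropp} in the following form. Consider independent positive semidefinite matrices of order $N_0$ and norm at most $R$ whose expected sum has norm at most $R$. Then the norm of their sum exceeds $tR$ with probability at most $N_0(e/t)^t$, for $t\ge e$.

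Draw $N$ independent copies of $(\mu,b)$ and apply this bound to the operators $f\mapsto\langle f,u_{\mu,b}\rangle u_{\mu,b}$, with $N_0\le n^C$ and $t=L^2$. With probability tending to one, the $N$ functions have Gram matrix at most $L^2RI$.

Suppose also that we are given at most $n^C$ events for $(\mu,b)$, each of probability at least $c\epsilon_n^d\rho^{-d}$. The chance that one of them is missed by all $N$ draws is at most $n^Ce^{-cL^3}\to0$. Some realization therefore satisfies the Gram bound and hits every event. It remains to choose the law of $\mu$ and the events, with $R\le L^C\rho^D$.

\medskip\noindent\emph{Step 3: the case $m\le r$, where $D=d-m/r$.}
Let $\ell\equiv\epsilon_n\rho^{-(r-1)/r}$. Let $V'$ be a uniformly distributed $m$-dimensional subspace, and put
$$
\mu(\xi)\equiv\hat\Delta_\rho(\xi)\exp(-\ell^2|P_{V'}\xi|^2/2).
$$
For $t\ge1$, at most $C\rho^rt^m$ lattice points satisfy $|\xi|\le2\rho$ and $|P_{V'}\xi|\le t$. Hence
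$$
\sum_\xi\mu(\xi)^2\le C\rho^r\ell^{-m}\le L^C\rho^D.
$$
For a unit vector $\theta$, we have $\PP(|P_{V'}\theta|\le t)\le Ct^m$. If $\rho\ge2$, then $|\xi|\ge\rho/2$ on the support of $\hat\Delta_\rho$, and so
$$
E[\mu(\xi)^2]\le C(\ell\rho)^{-m}=C\epsilon_n^{-m}\rho^{-m/r}.
$$
This bound is trivial if $\rho=1$. Thus \eqref{eq:R} holds with $R=L^C\rho^D$.

For a standard normal vector $\zeta$ in $\R^d$, we have $\langle G,u_{\mu,b}\rangle=E_\zeta[H(b+\ell P_{V'}\zeta)]$. Consider the event
\begin{equation}\label{eq:event}
|b-x_0|\le\epsilon_n,\qquad|P(b-x_0)|\le\epsilon_n/\rho,\qquad\|P_{V'}-P_V\|\le\rho^{-1/r}.
\end{equation}
On this event $\|PP_{V'}\|\le\rho^{-1/r}$, and \eqref{eq:H} gives
$$
|\langle G,u_{\mu,b}\rangle-H(x_0)|\le C\left(L\epsilon_n+\epsilon_n+L\ell+\ell\rho^{1-1/r}\right)\le CL^{-2}.
$$
Hence $|\langle G,u_{\mu,b}\rangle|\ge c/L$.

Take an $\epsilon_n/(8\rho)$-net of the pairs $(x_0,V)$, with at most $n^C$ points. Every event \eqref{eq:event} contains the event with halved right sides at a nearby net point. The latter has probability at least $c\epsilon_n^d\rho^{-r}\cdot\rho^{-m}=c\epsilon_n^d\rho^{-d}$. Step 2 now gives the required family.

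\medskip\noindent\emph{Step 4: the case $m>r$, where $D=2r-1$.}
Choose a maximal set of lines through the origin with pairwise angles at least $1/\rho$. Let $\theta_1,\dots,\theta_J$ be unit vectors along them, so that $c\rho^{d-1}\le J\le C\rho^{d-1}$. Assign each $\xi\in\mathbb Z^d$ to its nearest line, breaking ties by the smallest index. Let $\mu_j$ be the restriction of $\hat\Delta_\rho$ to the points assigned to line $j$.

The $\mu_j$ are even and have disjoint supports. The support of $\mu_j$ lies within distance $2$ of line $j$, so it has at most $C\rho$ points. Let $\mu\equiv\rho^{r-1}\mu_j$ with $j$ uniform on $\{1,\dots,J\}$. Then
$$
\sum_\xi\mu(\xi)^2\le C\rho^{2r-1},\qquad NE[\mu(\xi)^2]\le N\rho^{2r-2}/J\le L^C\rho^{2r-1},
$$
which verifies \eqref{eq:R} with $R=L^C\rho^D$.

Write $H=\sum_jH_j$, where $H_j(b)\equiv\langle G,u_{\mu_j,b}\rangle$. Consider smoothing along $V$ by the operator
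$$
f\mapsto\int f(\cdot-\epsilon_nP_Vz)\phi(z)\,dz.
$$
It is bounded in the sup-norm, and by \eqref{eq:H} it changes $H(x_0)$ by at most $CL\epsilon_n$. It multiplies the Fourier coefficient at $\xi$ by $\hat\phi(\epsilon_nP_V\xi)$. For $\rho\ge2$, it therefore annihilates $H_j$ unless $|P_V\theta_j|\le5/(\epsilon_n\rho)$.

By comparing areas on the sphere, at most $C\epsilon_n^{-m}\rho^{r-1}$ indices satisfy this inequality. For $\rho=1$, the same count holds because $J\le C$. Consequently, some $j_0$ has
$$
\|H_{j_0}\|_\infty\ge L^{-C}\rho^{-(r-1)}.
$$
Every frequency $\xi$ of $H_{j_0}$ satisfies $|\xi^Tz|\le2|z|+2\rho|\theta_{j_0}^Tz|$. Bernstein's inequality for band-limited functions then gives
$$
|H_{j_0}(x+z)-H_{j_0}(x)|\le\left(2|z|+2\rho|\theta_{j_0}^Tz|\right)\|H_{j_0}\|_\infty.
$$
Let $x_1$ maximize $|H_{j_0}|$. It follows that $|\langle G,u_{\mu,b}\rangle|\ge L^{-C}$ on the event
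$$
j=j_0,\qquad|b-x_1|\le1/8,\qquad|\theta_{j_0}^T(b-x_1)|\le1/(8\rho),
$$
with $b$ read modulo $2\pi$. As before, this event contains one with halved bounds and with $x_1$ in a fixed $1/(16\rho)$-net of $\mathbb T$. There are at most $n^C$ such events, each of probability at least $c\rho^{-d}$. Step 2 completes the proof.
\end{proof}

\newpage
\end{document}
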